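# Weighted least squares with an overshooting loss: S-estimators with the best breakdown point and high efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted squared residual of Zuo and Zuo (2023) is an unusual loss: it climbs above its limit and then comes back down. We ask what this overshoot can do that a monotone loss cannot. If the loss determines its own scale, as in S-estimation, the estimator is equivariant and has the highest possible breakdown point at samples in general position. Its efficiency at normal errors can be arbitrarily close to one, and exceeds 99.99% for Zuo and Zuo's steepness $k=5$. For monotone losses, Hössjer's bound is 33%.

Under a differential inequality, which holds for $k=5$, the estimator is root-$n$ consistent for every continuous symmetric error distribution, unimodal or not. Here the carriers must be independent of the errors, have second moments, and put mass below one half on each hyperplane. No 50% breakdown S-functional with a continuous monotone loss identifies the parameter at all such distributions.

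The price is a larger maximum bias. At the normal model, for losses whose hump has more area than their well, we find the exact exponent with which the bias explodes at the breakdown point. We also find the smallest exponent that an overshooting loss can have as its efficiency tends to one. Zuo and Zuo's family attains it to first order.

**Key words and phrases:** weighted least squares, S-estimator, non-monotone loss, finite sample breakdown point, efficiency, maximum bias.

**Running title:** Overshooting losses.

## 1 Introduction

Consider the linear model
$$y_i=\mathbf w_i^\top\beta_0+e_i,\qquad \mathbf w_i=(1,\mathbf x_i^\top)^\top\in\mathbb R^p,\qquad i=1,\dots,n,$$
with $n>p\ge1$, and write $r_i(\beta)=y_i-\mathbf w_i^\top\beta$. Least squares (LS) is efficient for normal errors, but one bad observation can ruin it.

Least trimmed squares (LTS) [15] and S-estimators [17] resist almost 50% contamination. An S-estimator minimizes a residual scale defined by one bounded loss $\rho(u)$, assumed nondecreasing in $|u|$. It has two well-known limitations.

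First, Hössjer [7] proved that its normal efficiency is at most 33% when its breakdown point is 50%. The MM-, $\tau$- and CM-estimators [19, 20, 12] recover efficiency by changing the optimization problem. Croux, Dehon and Yadine [4] showed that the bound disappears for multivariate location and scatter, which leaves the regression case untouched.

Second, the standard consistency theory assumes a unimodal error density [5, 17]. Freedman and Diaconis [6] showed that redescending M-estimators can be inconsistent at symmetric multimodal distributions. For location, Mizera [13] showed how studentization repairs this.

Zuo and Zuo [21] proposed the weighted least squares (WLS) estimator
$$\arg\min_\beta\ \sum_{i=1}^n w\big(r_i^2(\beta)/c^*\big)\,r_i^2(\beta),\qquad c^*=\operatorname{Med}_i y_i^2. \tag{1}$$
Their loss is not monotone. It rises to a peak and then decreases to a positive limit. With their $c^*$ this overshoot is harmful: Example 1 shows that the equivariance and breakdown statements of [21] fail. It is natural to ask:

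> Is there a choice of $c^*$ for which the overshoot achieves something that no monotone loss can?

There is. We take the smallest $c^*$ at which the minimum in (1) is about half the value the objective would have if all residuals were infinite. This is the usual S-estimator with monotonicity dropped, and a suitable overshoot removes both limitations.

The mechanism is simple. An outlier can sit on the hump at some scales but not at all of them, so the breakdown point depends only on the limit of the loss. The height of the hump is then free to improve efficiency. It does affect the maximum bias, and we quantify how.

Section 2 introduces the losses and the estimators. Section 3 establishes their properties, and Section 4 treats computation. Section 5 gives examples and Section 6 concludes. Longer proofs are in the Appendix.

## 2 A class of weighted least squares

### 2.1 A class of loss functions

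The cut-off $c$ of [21] enters (1) only through $cc^*$, so we set $c=1$. The weight function is
$$w(x)=\mathbb 1(x\le1)+\mathbb 1(x>1)\,\frac{e^{-k(1-1/x)^2}-e^{-k}}{1-e^{-k}}.$$
The corresponding loss, normalized to have limit one, is
$$\rho_k(u)=Hu^2w(u^2),\qquad H=\frac{e^k-1}{2k}.$$
We also use a "Mexican hat" family, for which normal integrals are explicit:
$$\tilde\rho_a(u)=1-(1-au^2)e^{-u^2}.$$

Call an even function $\rho$ an *overshooting loss* if it has the following two properties.

**P1** The ratio $\rho(u)/u^2$ has a finite positive limit at zero, and $\rho(u)=1+O(u^{-2})$ at infinity. The derivative $\psi=\rho'$ exists and is Lipschitz, $\psi'$ is continuous outside a finite set, and $u\psi'(u)$ is bounded.

**P2** For some $u_*>0$, $\rho$ is strictly increasing on $[0,u_*]$ and strictly decreasing on $[u_*,\infty)$.

For such a loss there are $0<u_0<u_1$ such that $\rho(u)-\frac12$ has the sign of $|u|-u_0$, and $\rho(u)-1$ has the sign of $|u|-u_1$. Also $\psi$ is bounded, and $\rho(u)$ lies between two positive multiples of $\min(u^2,1)$. **Except in Theorem 3.5, every result below assumes P1 and P2.** Some results need a third property.

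**P3** For some $\omega>0$, the function $D=\psi'+\omega^2(\rho-\frac12)$ is positive outside a finite set.

In classical language, P3 makes $\rho-\frac12$ strictly trigonometrically convex [10].

**Lemma 2.1** (i) $\rho_k$ satisfies P1 and P2 for $k>\frac12$. It satisfies P3 if $\sinh(k/2)\ge k$, in particular for all $k\ge4.36$.

(ii) $\tilde\rho_a$ satisfies P1–P3 for $a\ge2$.

**Proof:** see the Appendix. □

### 2.2 The estimators

Put $m_0=\lfloor(n-p)/2\rfloor$ and $O(\beta,s)=\sum_i\rho(r_i(\beta)/s)$. Call a pair $(\beta,s)$ with $s>0$ *feasible* if $O(\beta,s)\le m_0+\frac12$. Define
$$S(\beta)=\inf\{s:(\beta,s)\text{ is feasible}\},\qquad \widehat\beta\in\arg\min_\beta S(\beta),\qquad \widehat s=S(\widehat\beta). \tag{2}$$

If $S(\beta)>0$, it is the smallest root of $O(\beta,s)=m_0+\frac12$. If $\widehat s>0$, continuity gives $O(\beta,\widehat s)\ge m_0+\frac12=O(\widehat\beta,\widehat s)$ for all $\beta$. In that case
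$$\sum_i\psi\big(r_i(\widehat\beta)/\widehat s\big)\mathbf w_i=0, \tag{3}$$
and for $\rho=\rho_k$ the estimator solves (1) with $c^*=\widehat s^{\,2}$.

## 3 Properties of $\widehat\beta$

### 3.1 Existence

**A1** Any $n-m_0$ of the vectors $\mathbf w_i$ span $\mathbb R^p$.

**Theorem 3.1** Under A1, the minimum in (2) is attained.

**Proof:** see the Appendix. □

### 3.2 Equivariance

**Theorem 3.2** The set of minimizers in (2) is regression, scale and affine equivariant.

**Proof:** $S(\beta)$ depends only on the residuals. Multiplying them by $\lambda\ne0$ multiplies $S$ by $|\lambda|$. □

### 3.3 Robustness

The replacement breakdown point (RBP) is the least fraction of observations whose replacement can make a minimizer arbitrarily large, or leave no minimizer. A sample is *in general position* if any $p$ of the $\mathbf w_i$ are linearly independent.

**Theorem 3.3** At every sample in general position,
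$$\operatorname{RBP}(\widehat\beta)=\frac{\lfloor(n-p)/2\rfloor+1}{n}.$$

This is the largest value possible for a regression equivariant estimator [16, p. 125]. The proof rests on the following lemma.

**Lemma 3.1** Fix a sample in general position. There is $C<\infty$ such that, after any replacement of at most $m_0$ observations,
$$\|\beta\|\le C\{1+S(\beta)\}\quad\text{and}\quad S(\beta)\le C(1+\|\beta\|)\qquad\text{for all }\beta.$$

**Proofs:** see the Appendix. □

### 3.4 Consistency and asymptotic normality

**A2** The pairs $(\mathbf x_i,e_i)$ are i.i.d., and $e_1$ is independent of $\mathbf x_1$. The distribution function $F$ of $e_1$ is continuous and symmetric about zero. For every $v\ne0$, $P(\mathbf w_1^\top v=0)<\frac12$.

Let $g(s)=E\rho(e_1/s)$. Since $g(0+)=1$ and $g(\infty)=0$, the equation $g=\frac12$ has a smallest root $s_0$. For the limit law we require a crossing there.

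**A3** The function $g$ takes values below $\frac12$ in every right neighbourhood of $s_0$.

A3 always holds for normal errors; see the proof of Lemma 3.2.

**Theorem 3.4** Assume A2, and assume that either P3 holds or $F$ is normal.

(i) $\widehat\beta\to\beta_0$ almost surely.

(ii) If $\Sigma=E\mathbf w_1\mathbf w_1^\top$ is finite, then $\sqrt n(\widehat\beta-\beta_0)=O_P(1)$.

(iii) If $\Sigma$ is finite and A3 holds, then $\widehat s\to s_0$ almost surely and
$$\sqrt n(\widehat\beta-\beta_0)\ \xrightarrow{d}\ N(0,V\Sigma^{-1}),\qquad V=\frac{s_0^2\,E\psi^2(e_1/s_0)}{\{E\psi'(e_1/s_0)\}^2}. \tag{4}$$

The errors need no density, no moments and no unimodality. The key step is the next lemma.

**Lemma 3.2** Let $U$ be symmetric about zero with a continuous distribution function. Assume that either P3 holds or $U$ is normal. If $E\rho(U)\ge\frac12$, then $E\rho(U-\mu)>\frac12$ for all $\mu\ne0$. If $E\rho(U)=\frac12$, then $E\psi'(U)>0$.

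**Proofs:** see the Appendix. □

Monotone losses cannot identify the parameter in this generality. The population scale after shifting the intercept by $\mu$ is
$$S_F(\mu)=\inf\{s>0:E\rho((e_1-\mu)/s)\le\tfrac12\}.$$

**Theorem 3.5** Let $\rho$ be even, continuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=1$. Then there are a symmetric $F$ with a smooth density and a $\mu\ne0$ such that $S_F(\mu)\le S_F(0)$.

The inequality can be made strict unless, for some $\omega>0$,
$$\rho(u)=\sin^2\big(\tfrac12\min(\omega|u|,\pi)\big).$$

**Proof:** see the Appendix. □

The borderline case is Andrews' wave loss [1].

### 3.5 Efficiency

With $V$ as in (4), let $\operatorname{eff}(\rho,F)=Ee_1^2/V$, which may be infinite. Under the assumptions of Theorem 3.4(iii), this is the asymptotic efficiency relative to LS. Write $\operatorname{eff}(\rho)$ when $F$ is normal.

**Theorem 3.6** (i) For $k\ge5$,
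$$1-\operatorname{eff}(\rho_k)\le5k\sqrt H\,e^{-H}.$$
In particular, $\operatorname{eff}(\rho_5)>0.9999$.

(ii) For $a>11$ and every continuous symmetric $F$,
$$\operatorname{eff}(\tilde\rho_a,F)\ge1-11/a.$$

**Proof:** see the Appendix. □

**Remark 3.1** Theorems 3.3 and 3.6(i) show that Hössjer's bound fails once monotonicity is dropped. Part (ii) says more: a single S-estimator with the best breakdown point can lose arbitrarily little to LS, simultaneously at all continuous symmetric error distributions satisfying A3.

### 3.6 Maximum bias

Let $p\ge2$, and let $P_0$ be the standard normal law of $(\mathbf x,y)$, so that $\beta_0=0$. For a distribution $P$, put
$$S_P(\beta)=\inf\{s>0:E_P\,\rho(r(\beta)/s)\le\tfrac12\}.$$
The maximum bias $B(\varepsilon)$ is the supremum of $\|\beta\|$ over all minimizers of $S_P$ and all $P=(1-\varepsilon)P_0+\varepsilon Q$.

Explosion rates of maximum bias functions were studied in [2]. Here the rate is governed by a zero of the Mellin transform
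$$M(\alpha)=\int_0^\infty\{\rho(u)-1\}u^{\alpha-1}\,du,\qquad0<\alpha\le1.$$

**P4** $M(1)>0$. That is, the hump above level one has more area than the well below it.

The function $u_1^{-\alpha}M(\alpha)$ is continuous and strictly increasing, and tends to $-\infty$ at zero. So under P4, $M$ has a unique zero $\theta\in(0,1)$. Set
$$\gamma(\rho)=\frac12+\frac1\theta.$$

**Theorem 3.7** Assume P4. At the model $P_0$ there is $C<\infty$ such that $B(\varepsilon)\le C(1-2\varepsilon)^{-\gamma(\rho)}$ for all $\varepsilon<\frac12$. Moreover,
$$\lim_{\varepsilon\uparrow1/2}\frac{\log B(\varepsilon)}{\log\{1/(1-2\varepsilon)\}}=\gamma(\rho).$$

The next result takes the place of Hössjer's bound for overshooting losses.

**Theorem 3.8** Along any sequence of overshooting losses with $\operatorname{eff}(\rho)\to1$, P4 eventually holds and
$$\gamma(\rho)\ge\Big(\frac12-o(1)\Big)\log\frac1{1-\operatorname{eff}(\rho)}.$$
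The constant $\frac12$ is sharp, since
$$\gamma(\rho_k)\sim\frac12\log\frac1{1-\operatorname{eff}(\rho_k)}\qquad(k\to\infty).$$

**Proofs:** see the Appendix. □

## 4 Computation

We adapt the method of modified residuals [8]. Let $L$ be a Lipschitz constant of $\psi$.

**Step 1.** Choose a start $\beta^0$ and set $j=0$.

**Step 2.** Compute $s^j=S(\beta^j)$, a one-dimensional problem. If $s^j=0$, stop, since $\beta^j$ is a global minimizer.

**Step 3.** Set
$$\beta^{j+1}=\beta^j+\frac{s^j}{L}\Big(\sum_i\mathbf w_i\mathbf w_i^\top\Big)^{-1}\sum_i\psi\big(r_i(\beta^j)/s^j\big)\mathbf w_i,$$
increase $j$, and return to Step 2.

**Theorem 4.1** (i) Under A1, the iterates are bounded and $s^j$ is nonincreasing, with limit $\tilde s$. If $\tilde s>0$, every limit point $\tilde\beta$ solves (3) with scale $\tilde s$.

(ii) Suppose the sample is in general position and the starting rule has RBP $(m_0+1)/n$, as LTS with coverage $n-m_0$ does. Then all iterates are bounded uniformly over replacements of at most $m_0$ observations.

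(iii) Assume P3 and A2, let $\mathbf x_1$ be normal, and let the starts be almost surely bounded as $n\to\infty$. Then $\tilde\beta$ is strongly consistent and root-$n$ consistent. Under A3 it has the limit law (4).

**Proof:** see the Appendix. □

The start in (iii) need not be consistent. We do not claim that the algorithm finds the global minimum in every sample.

## 5 Examples and comparison

**Example 1 (The original scale).** Take $p=1$, $k=5$ and any cut-off $c$. Then $H>14.7$, $u_1<0.27$, and $\rho_5>11$ on $[1,1.27]$. It follows that
$$0.9\,\rho_5(t)+0.1\,\rho_5(t-1)>1\qquad\text{for all }t.$$
Indeed, on $[0,1]$ the left side is at least $0.09H$. On $[-0.27,0]$ and $[1,1.27]$, one of the two losses exceeds 11. Elsewhere both exceed one.

Start with $n=10\ell+1$ distinct observations very close to 1. Replace $\ell$ of them by $1+\sqrt c$, and one more by a large $Y$. The median $c^*$ stays close to 1. Up to a constant factor, the objective in (1) is $\sum_i\rho_5((y_i-\beta)/\sqrt{cc^*})$.

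The three cases above are stable under small perturbations. So the terms other than that of $Y$ sum to more than $10\ell$ at every $\beta$, and their sum tends to $10\ell$ at infinity. The objective therefore exceeds $10\ell+1$ when $|\beta-Y|>u_1\sqrt{cc^*}$, while its value at $\beta=Y$ tends to $10\ell$. The minimizer follows $Y$, and the RBP is at most $(\ell+1)/(10\ell+1)$, about 10%.

Adding a huge constant to this contaminated sample makes $c^*$ huge and turns the minimizer into the sample mean. So (1) is not regression equivariant either. With the same loss, (2) is equivariant and has RBP $\lfloor(n+1)/2\rfloor/n$.

**Example 2 (Efficiency against bias).** For $\tilde\rho_a$ we have $M(\alpha)=\frac12\Gamma(\alpha/2)(a\alpha/2-1)$. Thus P4 holds for $a>2$, and $\gamma=(a+1)/2$.

At standard normal errors, $v=s_0^{-2}$ solves $2\{1+(2-a)v\}=(1+2v)^{3/2}$. With $A_j=av/\{(a+1)(1+2jv)\}$, normal moments give
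$$\operatorname{eff}(\tilde\rho_a)=\frac{(1+4v)^{3/2}(1-3A_1)^2}{(1+2v)^3(1-6A_2+15A_2^2)}.$$

| Loss | Breakdown point | Normal efficiency | Bias exponent |
|---|---|---|---|
| $a=0$ (monotone) | 50% | 0.29 | 1.5 |
| $a\downarrow2$ | 50% | 0.55 | 1.5 |
| $a=5$ | 50% | 0.84 | 3 |
| $a=10$ | 50% | 0.95 | 5.5 |
| $a=25$ | 50% | 0.99 | 13 |

The exponent in the first row is for the slopes. It follows from the bias formula of Martin, Yohai and Zamar [11]; see [3, (4.19)]. Thus Hössjer's bound can be exceeded substantially with an arbitrarily small increase in the exponent.

For $\rho_5$, equation (9) below gives $\gamma>H/2>7$. Its near-perfect efficiency is costly under heavy contamination.

## 6 Concluding remarks

An overshooting loss lets a single S-estimator combine the best breakdown point, normal efficiency near one, and consistency at all continuous symmetric error distributions. The conflict between robustness and efficiency reappears in the bias exponent, and Theorem 3.8 gives its sharp first-order form.

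These results do not show that (2) should replace MM- or CM-estimators in practice. The best exponent at a fixed efficiency, such as 95%, remains to be determined.

## Appendix

Throughout, $f=\rho-\frac12$, and $Z$ is standard normal with density $\phi$ and distribution function $\Phi$.

**Proof of Lemma 2.1.** (i) For $u\ge1$, put $t=u^{-2}$ and $q=kt(2-t)$. Then
$$\rho_k(u)=h(t):=\frac{e^q-1}{2kt},\qquad \psi(u)=-\frac{uN(t)}{k},\qquad N(t):=1+e^q\{2kt(1-t)-1\}.$$
The function $h$ is entire, with $h(0)=1$ and $h(1)=H$, and $\psi(1+)=2H$. This gives P1.

We have $N(0)=0$, $N(1)=1-e^k<0$, and
$$N'(t)=2kte^q\{2k(1-t)^2-1\}.$$
For $k>\frac12$, $N$ first increases and then decreases, so it changes sign once. This gives P2, and shows that $h$ is unimodal on $[0,1]$.

For P3, take $\omega^2=4H$. On $|u|<1$ we have $D=4H^2u^2$. For $u>1$, using $e^q=1+2kth$,
$$\psi'=-\frac Nk+\frac{2t}kN'\ge2th-2t(1+t)e^q\ge-t\{(8k-2)h+4\}.$$

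The condition $\sinh(k/2)\ge k$ forces $k>4.3$. It is equivalent to $H^2\ge e^k=2kH+1$, that is, to $H\ge H_1:=k+\sqrt{k^2+1}$. So it suffices to show that $R(h(t))>t$ for $0<t<1$, where
$$R(h)=\frac{4H_1(h-\frac12)}{(8k-2)h+4}.$$
The function $R$ is increasing, with $R(1)>0.47$, $R(5)>0.9$ and $R(H_1)=1$. There are three ranges.

- For $t\le0.47$, we have $h\ge1$.
- For $0.47\le t\le0.9$, we have $h\ge\min\{h(0.47),H\}>5$.
- For $0.9\le t<1$, we have $h\ge\min\{h(0.9),H\}\ge H_1$. This uses $H_1<2k+1/(2k)$ and $e^{-0.99k}(3.6k^2+1.9)<1$.

The numerical inequalities hold at $k=4.3$ and persist for larger $k$. This proves P3.

(ii) With $x=u^2$,
$$\psi=2u(a+1-ax)e^{-x},\qquad \psi'=2\{a+1-(5a+2)x+2ax^2\}e^{-x}. \tag{5}$$
P1 and P2 follow. With $\omega^2=4(a+1)$,
$$\tfrac12e^xD=(a+1)(e^x-1)+(2a+1)(a-2)x+2ax^2,$$
which is positive for $x>0$. □

**Proof of Theorem 3.1.** We have $\rho\ge1$ outside $(-u_1,u_1)$. So a feasible pair has at least $n-m_0$ residuals with $|r_i(\beta)|\le u_1s$. By A1, $\|\beta\|\le C(1+s)$.

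Hence a sequence of feasible pairs whose scales tend to $\inf S$ has a limit point $(\beta,s)$. If $s>0$, this pair is feasible. If $s=0$, at most $m_0$ residuals at $\beta$ are nonzero. Then $\lim_{t\downarrow0}O(\beta,t)\le m_0$, so $S(\beta)=0$. □

**Proof of Lemma 3.1.** Among the $n-m_0$ small residuals of a feasible pair, at least $n-2m_0\ge p$ belong to original observations. General position gives the first inequality.

For the second, put $\delta=1/(2n)$. Choose $d>0$ with $\rho\le\delta$ on $[-d,d]$, and $\kappa>1$ with $\rho(u)\le1+\delta$ for $|u|\ge\kappa u_1$. Let $\bar r$ be the largest absolute residual of the original sample at $\beta$, and consider the scales
$$t_j=\kappa^j(1+\bar r)/d,\qquad j=0,\dots,m_0.$$
A given residual satisfies $u_1<|r|/t_j<\kappa u_1$ for at most one $j$. So for some $j$, no replaced observation satisfies it. At that scale, each replaced observation contributes at most $1+\delta$, and each original one at most $\delta$. Hence $O(\beta,t_j)\le m_0+\frac12$, and $S(\beta)\le t_{m_0}\le C(1+\|\beta\|)$. □

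**Proof of Theorem 3.3.** After at most $m_0$ replacements, A1 still holds, so minimizers exist. By Lemma 3.1,
$$\|\widehat\beta\|\le C\{1+S(0)\}\le C(1+C).$$

The converse is the standard argument of [16]. Take $v\ne0$ orthogonal to $\mathbf w_1,\dots,\mathbf w_{p-1}$. Split the other indices into two groups of size at most $m_0+1$. Form one sample by adding $t\mathbf w_i^\top v$ to $y_i$ in the first group, and another by subtracting it in the second. By equivariance, their sets of minimizers differ by $tv$. These sets cannot both stay bounded as $t\to\infty$. □

**Proof of Lemma 3.2.** Suppose $f$ is continuous and $\nu=f''+\omega^2f$ is a locally finite measure. Then, for $\mu>0$,
$$f(u+\mu)+f(u-\mu)-2\cos(\omega\mu)f(u)=\frac1\omega\int_{|v-u|<\mu}\sin\{\omega(\mu-|v-u|)\}\,\nu(dv). \tag{6}$$
For smooth $f$ this is integration by parts. The general case follows by mollification, since the kernel is continuous with compact support.

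Assume P3. The right side of (6) is positive for $0<\mu\le\pi/\omega$. For $0<\mu\le\pi/(2\omega)$, symmetry then gives
$$Ef(U-\mu)>\cos(\omega\mu)\,Ef(U)\ge0.$$

Taking $u=0$ in (6) gives $\rho(v)>\sin^2(\omega v/2)$ for $0<v\le\pi/\omega$. In particular $u_1<\pi/\omega$. Now let $\mu>\pi/(2\omega)$. The numbers $v_\pm=|u\pm\mu|$ have sum greater than $\pi/\omega$. Either one of them exceeds $\pi/\omega$, or $\sin^2(\omega v_+/2)+\sin^2(\omega v_-/2)>1$. In both cases,
$$f(u+\mu)+f(u-\mu)>0\qquad\text{for all }u\text{ and all }\mu>\pi/(2\omega). \tag{7}$$
This proves the first assertion. If $Ef(U)=0$, then $E\psi'(U)=ED(U)>0$.

Now let $U\sim N(0,\tau^2)$, without P3. We use the single-crossing argument of [9]. Since $f(u)$ has the sign of $|u|-u_0$,
$$E\{f(U)\ell(|U|)\}>\ell(u_0)\,Ef(U)$$
whenever $\ell$ is strictly increasing and $\ell(|U|)$ is integrable. The inequality reverses for strictly decreasing $\ell$. Both assertions now follow from
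$$Ef(U-\mu)=e^{-\mu^2/(2\tau^2)}E\{f(U)\cosh(\mu U/\tau^2)\},\qquad E\psi'(U)=\tau^{-4}E\{f(U)(U^2-\tau^2)\}.$$
Reducing the variance gives a strictly decreasing likelihood ratio. So for normal errors $g(s)<\frac12$ for all $s>s_0$, which proves A3. □

**Proof of Theorem 3.4.** *Step 1: compactness.* Let $G(\beta,s)=E\rho(r_1(\beta)/s)$. Halfspaces form a Glivenko–Cantelli class and $\rho$ has bounded variation. Hence $\sup_{\beta,s}|O/n-G|\to0$ almost surely.

The map $v\mapsto P(\mathbf w_1^\top v=0)$ is upper semicontinuous on the unit sphere, so its maximum is below $\frac12$. Thus A1 holds for all large $n$, almost surely.

We claim that any sequence of feasible pairs $(\beta_n,s_n)$ with bounded $s_n$ is relatively compact in $\mathbb R^p\times(0,\infty)$. Otherwise, along a subsequence, $\|(\beta_n,1)\|/s_n\to\infty$ and $(-\beta_n,1)/\|(\beta_n,1)\|$ tends to a unit vector $v$. Then $|r_1(\beta_n)|/s_n\to\infty$ wherever $v^\top(\mathbf w_1,y_1)\ne0$. By A2 this set has probability above $\frac12$. Fatou's lemma gives $\liminf G(\beta_n,s_n)>\frac12$, contradicting feasibility.

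*Step 2: consistency.* Since $g(\infty)=0$, the scale $\widehat s$ is bounded. Apply Step 1 to feasible pairs $(\widehat\beta,s_n)$ with $s_n\le\widehat s+1/n$. It shows that $\widehat\beta$ is bounded and $\liminf\widehat s>0$.

A limit point $(\beta,s)$ satisfies $G(\beta,s)=\frac12$. By minimality of $\widehat s$, it also satisfies $g\ge\frac12$ on $(0,s]$. Lemma 3.2, applied conditionally on $\mathbf x_1$, forces $\beta=\beta_0$. Hence all limit points of $\widehat s$ lie in the compact set
$$\mathcal S=\{s:g(s)=\tfrac12,\ g\ge\tfrac12\text{ on }(0,s]\}.$$
Under A3, $\mathcal S=\{s_0\}$.

*Step 3: linearization.* Put $\Delta=\widehat\beta-\beta_0$. By (3),
$$n^{-1/2}\sum_i\psi(e_i/\widehat s)\mathbf w_i=\widehat s^{-1}\mathbf A_n\sqrt n\,\Delta,\qquad \mathbf A_n=\frac1n\sum_i\int_0^1\psi'\Big(\frac{e_i-t\mathbf w_i^\top\Delta}{\widehat s}\Big)dt\;\mathbf w_i\mathbf w_i^\top.$$
The functions $\psi'(r_1(\beta)/s)\mathbf w_1\mathbf w_1^\top$ have an integrable envelope and are almost surely continuous at each $(\beta,s)$. They therefore obey a uniform law of large numbers on compact sets, with a continuous limit [14, Lemma 2.4]. Thus $\mathbf A_n=\lambda(\widehat s)\Sigma+o_P(1)$, where $\lambda(s)=E\psi'(e_1/s)$. By Lemma 3.2, $\lambda>0$ on $\mathcal S$. By A2, $\Sigma$ is nonsingular.

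The functions $\psi(e_1/s)\mathbf w_1$ have mean zero for every $s$. On compact subintervals of $(0,\infty)$ they are Lipschitz in $s$, with constant $C\|\mathbf w_1\|$. So they form a Donsker class [18, Example 19.7]. The left side of the display is therefore $O_P(1)$, which gives (ii). Under A3 it equals $n^{-1/2}\sum_i\psi(e_i/s_0)\mathbf w_i+o_P(1)$, which gives (iii). □

**Proof of Theorem 3.5.** Suppose there is no example with strict inequality. Fix $\mu>0$. Then no symmetric $U$ satisfies $Ef(U)>0>Ef(U-\mu)$. Indeed, these inequalities would survive adding a small normal noise, and monotonicity would then give $S_F(0)\ge1>S_F(\mu)$.

So the convex set of pairs $(Ef(U),Ef(U-\mu))$ misses an open quadrant. By separation there are $\lambda_1,\lambda_2\ge0$, not both zero, such that $\lambda_2Ef(U-\mu)\ge\lambda_1Ef(U)$ for all symmetric $U$. Since $Ef(U)$ can be positive, $\lambda_2>0$. Taking $U=\pm u$ gives
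$$f(u+\mu)+f(u-\mu)\ge2\lambda(\mu)f(u)\qquad\text{for all }u.$$
Letting $u\to\infty$ shows that $\lambda(\mu)\le1$. With $\tau_\mu=2\{1-\lambda(\mu)\}/\mu^2\ge0$, we get
$$\mu^{-2}\{f(u+\mu)-2f(u)+f(u-\mu)\}+\tau_\mu f(u)\ge0.$$

Integrate this against a nonnegative test function supported where $f<0$. This shows that $\tau_\mu$ is bounded as $\mu\downarrow0$. Along a subsequence, $\tau_\mu\to\omega^2$. Then $\nu=f''+\omega^2f$ is a nonnegative distribution, hence a measure. We have $\omega>0$, because a bounded convex function on $\mathbb R$ is constant.

Apply (6) with $u=0$ and $\mu=\pi/\omega$. Its left side is $2\{\rho(\pi/\omega)-1\}\le0$, so $\nu$ vanishes on $(-\pi/\omega,\pi/\omega)$. By (6) again, $\rho(v)=\sin^2(\omega v/2)$ on that interval. Monotonicity gives $\rho=1$ outside it.

It remains to treat this loss, and we may take $\omega=1$. Let $e_1$ be $\pm\pi/2$ with equal probabilities, plus independent smooth symmetric noise supported in $[-\pi/4,\pi/4]$. Then $Ef(e_1-\mu)=-\frac12E\cos(e_1-\mu)=0$ for $|\mu|\le\pi/4$. So $S_F(\mu)\le1=S_F(0)$. □

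**Proof of Theorem 3.6.** (i) Take $e_1=Z$ and $U=Z/s_0$. By integration by parts, the efficiency is the squared correlation of $Z$ and $\psi(U)$. Hence
$$1-\operatorname{eff}=\min_\lambda E\{Z-\lambda\psi(U)\}^2\le E\Big[Z^2\Big(1-\frac{\psi(U)}{2HU}\Big)^2\Big].$$
The ratio $\psi(u)/(2Hu)$ equals one for $|u|\le1$, and equals $-N(t)/(e^k-1)$ otherwise. With $v=1-t$,
$$1-e^k\le N(t)\le2kv\,e^{k-kv^2}\le\sqrt{2k}\,e^{k-1/2}\le\sqrt k\,(e^k-1).$$
Therefore $1-\operatorname{eff}\le(1+\sqrt k)^2T(s_0)$, where $T(s)=E[Z^2;|Z|>s]$.

For $s\ge5$ we have $T(s)\le se^{-s^2/2}<1/(s^2+1)$. At $s^2=2H-1$ this gives $g(s)\ge Hs^{-2}\{1-T(s)\}>\frac12$. Since $g<\frac12$ beyond $s_0$, we get $s_0^2>2H-1$. Thus
$$1-\operatorname{eff}\le2.1k\,\sqrt{2H}\,e^{1/2-H}\le5k\sqrt H\,e^{-H}.$$
At $k=5$ the last expression is below $4\times10^{-5}$.

(ii) Put $U=e_1/s_0$, $X=U^2$, $q=1-Ee^{-X}$ and $m=E(Xe^{-X})$. The equation $g(s_0)=\frac12$ reads $q+am=\frac12$. So $q\le\frac12$ and $m\le1/(2a)$. Also $0<m\le q\le EX$.

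Let $\bar\psi=\psi/(2a+2)$. By (5), $\bar\psi'\ge(1-5x)e^{-x}$, so
$$E\bar\psi'(U)\ge1-q-5m\ge(1-q)(1-5/a).$$
Since $\max\{1,(x-1)^2\}\le e^x$, we also have $E\bar\psi^2(U)\le m$. Hence
$$\operatorname{eff}\ge(1-5/a)^2\,(1-q)^2\,q/m.$$

If $q\le1/(2a)$, then $(1-q)^2q/m\ge(1-1/(2a))^2$. Otherwise $(1-q)^2q/m\ge2aq(1-q)^2$. This function is log-concave, so its minimum on $[1/(2a),\frac12]$ is at an endpoint, and again equals $(1-1/(2a))^2$. Finally, $(1-5/a)^2(1-1/(2a))^2\ge1-11/a$. □

**Proof of Theorem 3.7.** Put $K=1-\rho$ and $\eta=1-2\varepsilon$, and write $E_0$ for expectation under $P_0$. Feasibility under $P$ means
$$(1-\varepsilon)E_0\rho(r/s)-\varepsilon E_QK(r/s)\le\eta/2. \tag{8}$$

*Step 1: feasible pairs satisfy $1+\|\beta\|\le Cs$.* Under $P_0$, $r/s$ is normal with mean $-\mu$ and variance $\tau^2$, where $\mu=\beta_1/s$ and $\mu^2+\tau^2=(1+\|\beta\|^2)/s^2$. Since $K\le1$, (8) implies $E_0K(r/s)>0$. This expectation is a positive multiple of
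$$\int K(u)\cosh(\mu u/\tau^2)e^{-u^2/(2\tau^2)}du\ \le\ \cosh(\mu u_1/\tau^2)\int K(u)e^{-u^2/(2\tau^2)}du.$$
By P4 the last integral is negative for large $\tau$. So $\tau\le\tau_1$ for a constant $\tau_1$.

Suppose $|\mu|\ge u_1+2$. The $N(|\mu|,\tau^2)$ density on $[u_1+1,u_1+2]$, where $K<0$, exceeds its maximum on $[-u_1,u_1]$ by a factor of at least $\exp\{(2|\mu|-2u_1-1)/(2\tau_1^2)\}$. So $\mu$ is bounded too.

In particular, the feasible pairs with $s$ at most a given number form a compact set. Minimizers therefore exist, and they satisfy $\|\beta\|\le CS_P(0)$.

*Step 2: the upper bound.* Choose $s_1=C\eta^{-1/2}$ so that $E_0\rho(y/s)\le\eta/4$ for $s\ge s_1$. Suppose $s_2:=S_P(0)>s_1$. The failure of (8) gives
$$E_QK(y/s)<-\eta/2\qquad(s_1\le s<s_2).$$
Let $J(v)=\int_0^vK(u)u^{\theta-1}du$. This function increases and then decreases to $-M(\theta)=0$. Hence $0\le J(v)\le v^\theta/\theta$. For $y\ne0$,
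$$\int_{s_1}^{s_2}K(y/s)\,\theta s^{-\theta-1}ds=\theta|y|^{-\theta}\{J(|y|/s_1)-J(|y|/s_2)\}\ge-s_2^{-\theta}.$$
For $y=0$ the integral is positive. Averaging over $Q$ gives $\frac\eta2(s_1^{-\theta}-s_2^{-\theta})\le s_2^{-\theta}$. Thus $s_2\le s_1(1+2/\eta)^{1/\theta}$, and Step 1 gives the upper bound.

*Step 3: the lower bound.* Fix $\alpha\in(\theta,1)$, so that $\int K(u)|u|^{\alpha-1}du<0$. There are $c_1>0$, $\mu_0\in(0,1)$ and $T_0\ge u_1+1$ such that
$$\int_{-T}^TK(u-\mu)|u|^{\alpha-1}du\le-c_1\qquad(|\mu|\le\mu_0,\ T\ge T_0).$$
This holds at $T=T_0$ by continuity in $\mu$, and enlarging $T$ only adds negative terms.

Let $b\ge1$, and let $\Lambda$ be a large constant. Under $Q$, let $y$ have density proportional to $|y|^{\alpha-1}$ on $[-\Lambda b,\Lambda b]$, and let $\mathbf x=(y/b,0,\dots,0)^\top$. The coefficient $(0,b,0,\dots,0)^\top$ fits $Q$ exactly. So $\min S_P\le C_1b$, where $C_1$ depends only on $\rho$.

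Take $\varepsilon\ge\frac14$, $\|\beta\|\le b/2$ and $s\le C_1b$. Under $Q$ we have $r/s=U-\mu$. Here $U$ has density $\frac\alpha2T^{-\alpha}|u|^{\alpha-1}$ on $[-T,T]$, and
$$\frac{\Lambda}{2C_1}\le T=\Big(1-\frac{\beta_2}b\Big)\frac{\Lambda b}s\le\frac{2\Lambda b}s.$$
Under $P_0$, $|r/s|\ge|\mu|+1/s$ with probability at least $P(Z\ge1)$. Hence $E_0\rho(r/s)\ge c_2\min(1,\mu^2+s^{-2})$. Fix $\Lambda$ so large that $T\ge T_0$ and $(u_1/T)^\alpha\le c_2\mu_0^2/2$.

*Case I: $|\mu|>\mu_0$.* The density of $U$ is symmetric and decreasing in $|u|$, so $E_QK\le P(|U-\mu|\le u_1)\le(u_1/T)^\alpha$. The left side of (8) is then at least $c_2\mu_0^2/4$.

*Case II: $|\mu|\le\mu_0$.* The left side of (8) is at least
$$c_3\{\min(1,s^{-2})+(s/b)^\alpha\}\ge c_3\,b^{-2\alpha/(2+\alpha)}.$$
The last inequality follows by splitting at $s=b^{\alpha/(2+\alpha)}$.

Choose $b=c_4\eta^{-1/2-1/\alpha}$ with $c_4$ small. For small $\eta$, (8) fails in both cases. So every minimizer has norm above $b/2$. Letting $\alpha\downarrow\theta$ completes the proof. □

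**Proof of Theorem 3.8.** Rescaling the argument of $\rho$ changes neither the efficiency nor the sign of $M$. So take $e_1=Z$ and $s_0=1$. Let $\delta=1-\operatorname{eff}(\rho)\le\frac12$. The constants below are absolute.

Write $\psi(u)=\lambda\{u+\xi(u)\}$ with $\lambda=E\psi'(Z)>0$. Then $EZ\xi(Z)=0$ and $E\xi^2(Z)=\delta/(1-\delta)\le2\delta$. Put $\Xi(u)=\int_0^u\xi$. Since $(1-\Phi)/\phi$ is bounded on $[0,\infty)$,
$$E\,\Xi(Z)=2\int_0^\infty\xi\,(1-\Phi)=O(\sqrt\delta).$$
The equation $E\rho(Z)=\frac12$ now gives $\lambda=1+O(\sqrt\delta)$.

Let $T=\sqrt{2\log(1/\delta)}$. For $0\le u\le T$, the Cauchy–Schwarz inequality gives $\Xi(u)^2\le\delta u/\phi(T)=\sqrt{2\pi}\,u$. Hence $\rho(u)\ge\lambda u^2/2-C\sqrt u$ on $[0,T]$. For small $\delta$ this gives $\rho(T)>1$, so $\rho>1$ beyond $T$. Therefore
$$T^{-\alpha}M(\alpha)\ge\frac{\lambda T^2}{4+2\alpha}-2C\sqrt T-\frac1\alpha\qquad(0<\alpha\le1).$$
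Taking $\alpha=1$ proves P4 for small $\delta$. Taking $\alpha=\theta$ shows first that $\theta\to0$, and then that $1/\theta\ge(1-o(1))T^2/4$. This is the lower bound.

For $\rho_k$, the equation $M(\theta)=0$ reads
$$\frac1\theta=\frac H{2+\theta}+\frac12\int_0^1\frac{h(t)-1}{t}\,t^{-\theta/2}\,dt. \tag{9}$$
We claim that $0\le(h-1)/t\le4H$. For $t\ge\frac12$ this follows from $h\le H/t$. For $t\le\frac12$ it follows from
$$\frac{h-1}t\le\frac{e^{2kt}-1-2kt}{2kt^2},$$
whose right side increases in $t$.

Also $h(t)/H\to0$ for each $t<1$, and $t^{-\theta/2}\le t^{-1/2}$. By dominated convergence, the integral in (9) is $o(H)$. So $\gamma(\rho_k)\le(\frac12+o(1))H$. Theorem 3.6(i) gives $\log(1/\delta)\ge(1-o(1))H$. Together with the lower bound, this proves the equivalence. □

**Proof of Theorem 4.1.** (i) We have $\rho(u+v)\le\rho(u)+\psi(u)v+Lv^2/2$. With $d^j=\beta^{j+1}-\beta^j$, this gives
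$$O(\beta^j,s^j)-O(\beta^{j+1},s^j)\ge\frac{L}{2(s^j)^2}\sum_i(\mathbf w_i^\top d^j)^2.$$
Thus $(\beta^{j+1},s^j)$ is feasible and $s^{j+1}\le s^j$. The iterates are bounded, by the proof of Theorem 3.1.

Suppose $\tilde s>0$. The left side of the display equals $O(\beta^{j+1},s^{j+1})-O(\beta^{j+1},s^j)$, which tends to zero by uniform continuity. So $d^j\to0$, and limit points solve (3). They also satisfy $O(\tilde\beta,t)\ge m_0+\frac12$ for $t\le\tilde s$, with equality at $t=\tilde s$.

(ii) Apply both inequalities of Lemma 3.1, with $S(\beta^j)\le S(\beta^0)$.

(iii) As $s\to\infty$, $G(\beta,s)\to0$ uniformly on bounded sets of $\beta$. So the initial scales are bounded. By Step 1 of the proof of Theorem 3.4, $(\tilde\beta,\tilde s)$ eventually stays in a compact subset of $\mathbb R^p\times(0,\infty)$.

Let $(\beta,s)$ be a limit point as $n\to\infty$, and put $Y=r_1(\beta)/s$. Part (i) and the uniform strong law give
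$$Ef(Y)=0,\qquad E\psi(Y)\mathbf w_1=0,\qquad G(\beta,t)\ge\tfrac12\quad(t\le s).$$
Write $Y=e_1/s-\mu-\tau Z$, where $\tau Z$ is a centred affine function of $\mathbf x_1$. Gaussian integration by parts gives
$$0=E\{\psi(Y)\tau Z\}=-\tau^2E\psi'(Y)=-\tau^2ED(Y).$$
By P3, $\tau=0$.

The function $\bar f(v)=Ef(e_1/s-v)$ is even and twice continuously differentiable. It satisfies $\bar f''+\omega^2\bar f>0$ and $\bar f(\mu)=\bar f'(\mu)=0$. By (7), $|\mu|\le\pi/(2\omega)$. Put
$$W(v)=\bar f'(v)\cos\omega v+\omega\bar f(v)\sin\omega v.$$
Then $W'=(\bar f''+\omega^2\bar f)\cos\omega v$, so $W$ is strictly increasing for $|v|\le\pi/(2\omega)$. Since $W(0)=W(\mu)=0$, we get $\mu=0$.

Hence $\beta=\beta_0$ and $s\in\mathcal S$. Step 3 of the proof of Theorem 3.4 now applies unchanged. □

## References

[1] Andrews, D. F., Bickel, P. J., Hampel, F. R., Huber, P. J., Rogers, W. H. and Tukey, J. W. (1972). *Robust Estimates of Location*. Princeton University Press.

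[2] Berrendero, J. R., Mazzi, S., Romo, J. and Zamar, R. H. (1998). On the explosion rate of maximum-bias functions. *Canad. J. Statist.* 26, 333–351.

[3] Berrendero, J. R., Mendes, B. V. M. and Tyler, D. E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.* 35, 13–40.

[4] Croux, C., Dehon, C. and Yadine, A. (2011). On the optimality of multivariate S-estimators. *Scand. J. Statist.* 38, 332–341.

[5] Davies, L. (1990). The asymptotics of S-estimators in the linear regression model. *Ann. Statist.* 18, 1651–1675.

[6] Freedman, D. A. and Diaconis, P. (1982). On inconsistent M-estimators. *Ann. Statist.* 10, 454–461.

[7] Hössjer, O. (1992). On the optimality of S-estimators. *Statist. Probab. Lett.* 14, 413–419.

[8] Huber, P. J. (1981). *Robust Statistics*. Wiley.

[9] Karlin, S. (1968). *Total Positivity*. Stanford University Press.

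[10] Levin, B. Ya. (1964). *Distribution of Zeros of Entire Functions*. American Mathematical Society.

[11] Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* 17, 1608–1630.

[12] Mendes, B. and Tyler, D. E. (1996). Constrained M-estimation for regression. *Lecture Notes in Statistics* 109, 299–320. Springer.

[13] Mizera, I. (1994). On consistent M-estimators: tuning constants, unimodality and breakdown. *Kybernetika* 30, 289–300.

[14] Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

[15] Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

[16] Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley.

[17] Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. *Lecture Notes in Statistics* 26, 256–272. Springer.

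[18] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[19] Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.* 15, 642–656.

[20] Yohai, V. J. and Zamar, R. H. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. *J. Amer. Statist. Assoc.* 83, 406–413.

[21] Zuo, Y. and Zuo, H. (2023). Weighted least squares regression with the best robustness and high computability. arXiv:2312.05127.
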